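# On Population Monotonic Cost Allocation in Asymmetric Traveling Salesman Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the cost of an asymmetric traveling salesman game can be recovered if no player's payment may rise when other players join. There are $n$ players, and arc costs are non-negative and obey the triangle inequality. For the game defined by the Held-Karp relaxation, we show that the best worst-case budget balance guarantee is $\sqrt n/2+O(1)$, and we attain this bound with a polynomial-time scheme built from dual multipliers. For the game defined by optimal tours, the best guarantee lies between $\sqrt n/2-1/4$ and $\sqrt{n/e}+1$. The two upper bounds extend, as existence results, to all monotone totally balanced games and all monotone subadditive games, respectively. If reversing an arc changes its cost by a factor of at most $\beta$, the best guarantee valid for all $n$ is exactly $1+\beta$. Finally, we show that separating over the stability constraints of the Held-Karp game is NP-hard.

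## 1 Introduction

Suppose retailers $N=\{1,\dots,n\}$ may subscribe to a joint delivery service. If the subscribers are $S\subseteq N$, the service costs $v(S)$, the length of a shortest tour from the depot through $S$. The pair $(N,v)$ is a *traveling salesman game*. A stable cost allocation ensures that no group of subscribers would rather leave, but it does not ensure that they will welcome a newcomer, whose arrival may raise their payments.

This second requirement is captured by *population monotonic allocation schemes* (Sprumont 1990). A scheme $\xi$ specifies a payment $\xi_i(S)$ for every coalition $S$ and every $i\in S$. For $\alpha\ge1$, we seek a scheme satisfying

$$\frac1\alpha\, v(S)\le\sum_{i\in S}\xi_i(S)\le v(S)\qquad\text{for all } S\subseteq N,\tag{1a}$$

$$\xi_i(S)\le\xi_i(T)\qquad\text{for all } i\in T\subseteq S\subseteq N.\tag{1b}$$

Constraints (1a) make the scheme *$\alpha$-budget-balanced*, and constraints (1b) make it *population monotonic*, or *cross-monotonic*. We call a solution of (1) an *$\alpha$-scheme*, and $\alpha$ its *budget balance guarantee*. An $\alpha$-scheme charges no subgroup $T\subseteq S$ more than $v(T)$, so it gives an allocation in the $\alpha$-core of every subgame. When its payments are non-negative, it also yields a group-strategyproof mechanism (Moulin and Shenker 2001).

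With symmetric costs, a 2-scheme can be obtained from spanning tree games (Kent and Skorin-Kapov 1996; Jain and Vazirani 2001). Könemann et al. (2008) proved that the factor 2 is best possible for the related Steiner tree games. With asymmetric costs, Toriello and Uhan (2013) showed that the Held-Karp relaxation defines a linear production game $(N,v_{\mathrm{LP}})$, so that its dual multipliers give core allocations. Since the relaxation has a constant integrality gap (Svensson et al. 2020; Traub and Vygen 2022), these allocations recover a constant fraction of the tour's cost. They also contain many free parameters. One may therefore hope to choose an allocation for each coalition so that (1b) holds, at the loss of at most another constant factor. To our knowledge, this possibility has not been examined.

In this note, we show that the loss is of order $\sqrt n$. For Held-Karp games, we determine the best worst-case guarantee up to an additive constant: it lies between $\sqrt n/2-1/4$ and $\sqrt n/2+1$. Our scheme runs in polynomial time. Every player pays a fixed price obtained from dual multipliers, and the subscriber farthest from the depot pays a surcharge given by a linear program (LP). For the game $(N,v)$ itself, we prove the same lower bound and the existence of a $(\sqrt{n/e}+1)$-scheme. Here the leading constant remains open, between $1/2$ and $e^{-1/2}<0.607$. We also find the exact price of bounded asymmetry: if $c_{ij}\le\beta c_{ji}$ for all arcs, the best guarantee independent of $n$ is $1+\beta$.

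Two lines of earlier work are closest to ours. Immorlica et al. (2008) introduced the averaging argument that we use for lower bounds, and their results give an $\Omega(\sqrt n)$ bound for set cover games. On the other side, Badanidiyuru et al. (2012) and Balcan et al. (2012), building on Goemans et al. (2009), used ellipsoids to approximate set functions by square roots of additive functions. Since these square roots are submodular, their work implies the existence of $\sqrt n$-schemes for monotone totally balanced games and $O(\sqrt n\log n)$-schemes for monotone subadditive games; see Böhm et al. (2023) for this type of implication. With the constant integrality gap, it also implies that traveling salesman games have $O(\sqrt n)$-schemes. Our construction reduces the leading constant in the first bound to its optimal value and removes the logarithm from the second. Our lower bound shows that Held-Karp games are, up to an additive constant, the worst of all monotone totally balanced games.

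The LP that defines our surcharge is a fractional version of a separation problem whose complexity Toriello and Uhan (2013) left open. We conclude by showing that their problem is NP-hard.

## 2 Formulations and prices

Let $0$ denote the depot. Each ordered pair of distinct vertices $i,j\in N\cup\{0\}$ is an arc with cost $c_{ij}\ge0$, and these costs obey the triangle inequality. They are rational whenever we discuss running times. We write $\delta^+(T)$ and $\delta^-(T)$ for the arcs leaving and entering a vertex set $T$, $x(Y)$ for $\sum_{a\in Y}x_a$, and $\mathbf 1_S$ for the indicator vector of $S$.

The *Held-Karp bound* $v_{\mathrm{LP}}(S)$ is the minimum of $cx$ over non-negative vectors $x$, supported on the arcs within $S\cup\{0\}$, such that every vertex of $S\cup\{0\}$ has in-degree and out-degree 1 and $x(\delta^+(T))\ge1$ for all $\emptyset\ne T\subseteq S$.

Every game has value 0 on the empty coalition. A game $(N,u)$ is *monotone* if $u(T)\le u(S)$ whenever $T\subseteq S$, and *subadditive* if $u(S\cup T)\le u(S)+u(T)$ for all $S,T$. Shortcutting shows that $(N,v)$ has both properties.

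We use three known results.

* *Parsimonious property* (Nguyen 2011; see Toriello and Uhan 2013, Lemma 1). The value $v_{\mathrm{LP}}(S)$ does not change if the degree constraints are weakened to require only that in-degree equal out-degree at each vertex.
* *Splitting off* (Frank 1989; Jackson 1988). Let $s$ be a vertex of an Eulerian directed multigraph. The arcs at $s$ can be matched in pairs $(a,s),(s,b)$, and each pair replaced by $(a,b)$, without reducing the maximum number of arc-disjoint paths between any two other vertices.
* *Integrality gap* (Traub and Vygen 2022). For all $S$, we have $v_{\mathrm{LP}}(S)\le v(S)\le22\,v_{\mathrm{LP}}(S)$.

We extend the Held-Karp game by letting players participate fractionally. For $y\in\mathbb R^N_{\ge0}$, let

$$
\begin{aligned}
V(y)=\min_x\quad & cx && &&\text{(2a)}\\
\text{s.t.}\quad & x(\delta^+(\{i\}))=x(\delta^-(\{i\})) &&\text{for all } i\in N\cup\{0\}, &&\text{(2b)}\\
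& x(\delta^+(T))\ge y_i &&\text{for all } i\in T\subseteq N, &&\text{(2c)}\\
& x\ge0. && &&\text{(2d)}
\end{aligned}
$$

As in Toriello and Uhan (2013), each cut constraint appears once for every player inside the cut. Define the convex set of *feasible prices*

$$Q=\{p\in\mathbb R^N_{\ge0}: py\le V(y)\text{ for all } y\in\mathbb R^N_{\ge0}\}.$$

**Lemma 1.** *(a) For all $S\subseteq N$, $V(\mathbf 1_S)=v_{\mathrm{LP}}(S)$.*

*(b) For all $y\ge0$, $V(y)=\max_{p\in Q}py$. For rational $y$, a maximizer can be found in polynomial time, with encoding length bounded by a polynomial in that of $c$ alone.*

*Proof.* (a) A feasible solution for $v_{\mathrm{LP}}(S)$ is feasible in (2) with $y=\mathbf 1_S$, so $V(\mathbf 1_S)\le v_{\mathrm{LP}}(S)$.

Conversely, take a rational optimal solution $x$ of (2), and a positive integer $q$ such that $qx$ is integral. Then $qx$ is an Eulerian multigraph with $q$ arc-disjoint paths from each $i\in S$ to the depot. Split off every vertex of $N\setminus S$ and delete loops. By the triangle inequality, the cost does not increase. After division by $q$, we have a circulation on $S\cup\{0\}$ that satisfies the cut constraints. By the parsimonious property, it costs at least $v_{\mathrm{LP}}(S)$.

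(b) The constraints (2c) for player $i$ say that the capacities $x$ support a flow of value at least $y_i$ from $i$ to $0$. Introducing these flows as variables gives an equivalent LP of polynomial size. Its right-hand sides are zero except in the $n$ inequalities that bound the flow values. Hence its dual has a feasible region independent of $y$, and objective $py$, where $p\ge0$ consists of the multipliers of those inequalities. Weak duality puts every such $p$ in $Q$, and strong duality gives one with $py=V(y)$. A basic optimal dual solution has the stated encoding length. □

By Lemma 1(b), $V$ is non-decreasing and positively homogeneous, and $V(y+z)\le V(y)+V(z)$. In particular, $(N,v_{\mathrm{LP}})$ is monotone and subadditive.

For any game under discussion, let $d_i$ be the cost of the coalition $\{i\}$. For both $v$ and $v_{\mathrm{LP}}$, this is the round trip cost $c_{0i}+c_{i0}$. In a monotone subadditive game, a player with $d_i=0$ changes no coalition's cost and can always be charged 0. We remove such players and assume $d_i>0$ for all $i$. We write $d(S)=\max_{i\in S}d_i$ and $d(z)=\max\{d_i:z_i>0\}$, where an empty maximum is 0.

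We now look for a single price vector that gives both lower and upper bounds on all costs. We choose it by approximately maximizing the product of the prices, as in the bargaining solution of Nash (1950). The iteration below is in the style of Khachiyan's (1996) method for rounding polytopes.

**Lemma 2.** *One can compute in polynomial time a positive vector $w$ such that*

$$wz\le V(z)\le\sqrt{(n+1)\,d(z)\,wz}\qquad\text{for all } z\in[0,1]^N.\tag{3}$$

*Proof.* Every $p\in Q$ satisfies $p_i\le V(\mathbf 1_{\{i\}})=d_i$. Also, $d_i\mathbf 1_{\{i\}}\in Q$, because $d_iy_i=V(y_i\mathbf 1_{\{i\}})\le V(y)$ for all $y\ge0$. By convexity, the vector $w$ with $w_i=d_i/n$ belongs to $Q$. Starting from this vector, we find $w\in Q$ with

$$\sum_{i\in N}\frac{p_i}{w_i}\le n+1\qquad\text{for all } p\in Q.\tag{4}$$

Use Lemma 1(b), with $y_i=1/w_i$, to find $p\in Q$ maximizing the left-hand side of (4). If the maximum exceeds $n+1$, replace $w$ by $(w+tp)/(1+t)\in Q$, where $t=1/(4n^2)$, and repeat. Each replacement increases $\sum_i\ln w_i$ by

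$$
\begin{aligned}
\sum_{i\in N}\ln\Big(1+\frac{tp_i}{w_i}\Big)-n\ln(1+t)&\ge\ln\big(1+(n+1)t\big)-nt\\
&\ge t-\frac{(n+1)^2t^2}{2}\ge\frac t2 .
\end{aligned}
$$

Since $w_i\le d_i$ throughout, the total increase is at most $n\ln n$. There are thus at most $8n^3\ln n$ replacements. Every iterate has polynomial encoding length, by the last assertion of Lemma 1(b).

The first inequality in (3) holds because $w\in Q$. For the second, choose $p\in Q$ with $V(z)=pz$. Whenever $z_i>0$, we have $p_i\le d(z)$ and hence $p_i\le\sqrt{d(z)p_i}$. The Cauchy-Schwarz inequality gives

$$V(z)\le\sqrt{d(z)}\sum_{i\in N}z_i\sqrt{w_i}\sqrt{\frac{p_i}{w_i}}\le\sqrt{d(z)\Big(\sum_{i\in N}w_iz_i^2\Big)\Big(\sum_{i\in N}\frac{p_i}{w_i}\Big)} .$$

Now apply (4) and $z_i^2\le z_i$. □

For optimal tours, we could combine Lemma 2 with the integrality gap. Randomized rounding gives a better constant and needs no property of tours beyond monotonicity and subadditivity.

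**Lemma 3.** *If $(N,u)$ is monotone and subadditive, there is a positive vector $w$ such that*

$$w(S)\le u(S)\le\sqrt{(4n/e)\,d(S)\,w(S)}\qquad\text{for all } S\subseteq N.\tag{5}$$

*Proof.* Let

$$P=\{p\in\mathbb R^N_{\ge0}:p(T)\le u(T)\text{ for all }T\subseteq N\}.\tag{6}$$

By monotonicity, this polytope contains the positive vector $(d_i/n)_{i\in N}$. Let $w$ maximize $\sum_i\ln w_i$ over $P$. Then $w$ is positive and satisfies the first inequality in (5).

First-order optimality gives $\max_{p\in P}\sum_ip_i/w_i=n$. By LP duality, there are weights $\mu_T\ge0$ with

$$\sum_{T\subseteq N}\mu_Tu(T)=n,\qquad\qquad\sum_{T\ni i}\mu_T\ge\frac1{w_i}\quad\text{for all } i\in N.$$

Fix $S\ne\emptyset$ and $\theta>0$. Select each coalition $T$ independently with probability $1-e^{-\theta\mu_T}\le\theta\mu_T$. The selected coalitions have expected total cost at most $\theta n$. They miss player $i$ with probability at most $e^{-\theta/w_i}\le w_i/(e\theta)$, since $se^{-s}\le1/e$ for all $s>0$.

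Cover the missed players of $S$ by singletons. Monotonicity and subadditivity then give, on taking expectations,

$$u(S)\le\theta n+\frac{d(S)\,w(S)}{e\theta}.$$

Choosing $\theta=\sqrt{d(S)w(S)/(en)}$ proves the second inequality. □

## 3 Cost allocation

Charging every player the fixed price $w_i$ is population monotonic, but it recovers too little when $w(S)$ is small compared with $d(S)$. We therefore add a surcharge.

To handle both lemmas at once, let $Y$ be either $[0,1]^N$ or $\{0,1\}^N$. Let $F:Y\to\mathbb R_{\ge0}$ be non-decreasing, with $F(y+z)\le F(y)+F(z)$ whenever $y,z,y+z\in Y$, and put $d_i=F(\mathbf 1_{\{i\}})$. Suppose that $w\ge0$ and $K\ge0$ satisfy

$$wz\le F(z)\le\sqrt{K\,d(z)\,wz}\qquad\text{for all } z\in Y.\tag{7}$$

Number the players so that $d_1\ge\dots\ge d_n$. The *leader* of a nonempty coalition $S$ is $\ell(S)=\min S$. Define the surcharge

$$g(S)=\min\{F(y)-wy:\ y\in Y,\ y\le\mathbf 1_S,\ y_{\ell(S)}=1\}.\tag{8}$$

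We assume that $F$ is continuous when $Y=[0,1]^N$, so the minimum is attained. Our scheme is

$$\xi_i(S)=\begin{cases}w_i+g(S)&\text{if } i=\ell(S),\\ w_i&\text{if } i\in S\setminus\{\ell(S)\}.\end{cases}\tag{9}$$

**Lemma 4.** *If $\alpha\ge1$ and $4\alpha(\alpha-1)\ge K$, then (9) is a non-negative $\alpha$-scheme for the game $S\mapsto F(\mathbf 1_S)$.*

*Proof.* By (7), all surcharges are non-negative, and hence so are all payments.

First, we check (1b). Let $i\in T\subseteq S$. If $i\ne\ell(S)$, then $\xi_i(S)=w_i\le\xi_i(T)$. If $i=\ell(S)$, then also $i=\ell(T)$. Every $y$ feasible in (8) for $T$ is then feasible for $S$, so $g(S)\le g(T)$.

Next, we check (1a). Taking $y=\mathbf 1_S$ in (8) shows that the total payment $w(S)+g(S)$ is at most $F(\mathbf 1_S)$. Now let $y$ attain the minimum in (8), and put

$$z=\mathbf 1_S-y,\qquad a=F(y),\qquad b=wz.$$

The total payment equals $a+b$. Since $y_{\ell(S)}=1$, we have $a\ge d_{\ell(S)}\ge d(z)$. Therefore,

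$$F(\mathbf 1_S)\le F(y)+F(z)\overset{\text{(i)}}{\le}a+\sqrt{Kab}\overset{\text{(ii)}}{\le}a+(\alpha-1)a+\alpha b=\alpha(a+b).$$

Here (i) follows from (7), and (ii) follows from $K\le4\alpha(\alpha-1)$ and the inequality of arithmetic and geometric means. □

By Lemmas 1 and 2, we may take $F=V$ on $[0,1]^N$ and $K=n+1$. The value $\alpha=\sqrt n/2+1$ is admissible, since $4\alpha(\alpha-1)=n+2\sqrt n$. In this case, (8) is the flow formulation of (2) with $y$ as additional variables, so it is an LP of polynomial size.

By Lemma 3, we may instead take $F(\mathbf 1_S)=v(S)$ on $\{0,1\}^N$, with $K=4n/e$ and $\alpha=\sqrt{n/e}+1$. We obtain the following upper bounds.

**Theorem 5.** *Suppose there are $n$ players and the costs are non-negative and obey the triangle inequality.*

*(a) The game $(N,v_{\mathrm{LP}})$ has a non-negative $(\sqrt n/2+1)$-scheme in which the payments of any given coalition can be computed in polynomial time.*

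*(b) The game $(N,v)$ has a non-negative $(\sqrt{n/e}+1)$-scheme.*

Part (b) makes no claim about running time. However, by the integrality gap bound, the scheme in part (a) is a polynomial-time $(11\sqrt n+22)$-scheme for $(N,v)$.

## 4 Lower bounds and bounded asymmetry

All of our lower bounds come from one family of instances. Fix positive integers $m,M$ and a number $f\in[0,1]$. Divide $mM$ players into *layers* $L_1,\dots,L_m$ of size $M$, and let $L_0=\{0\}$. For distinct vertices $i\in L_a$ and $j\in L_b$, set

$$c_{ij}=\begin{cases}f&\text{if } a<b,\\ 1&\text{if } a>b,\\ 1+f&\text{if } a=b.\end{cases}\tag{10}$$

These costs obey the triangle inequality. A path ending in a higher layer than it starts in contains an upward arc, and a path ending in a lower layer contains a downward arc. A path ending in its starting layer contains either both kinds of arc or an arc within a layer.

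**Lemma 6.** *Consider the costs (10) and any game $(N,u)$ with $v_{\mathrm{LP}}\le u\le v$. If this game has an $\alpha$-scheme, even one with negative payments, then*

$$\alpha\ge\frac{(1+f)\,mM}{(1+mf)(m+M-1)}.\tag{11}$$

*Proof.* First, we show that

$$v_{\mathrm{LP}}(S)\ge(1+f)\,|S\cap L_j|\qquad\text{for all } S\subseteq N,\ 1\le j\le m.\tag{12}$$

Let $x$ be feasible for $v_{\mathrm{LP}}(S)$. Let $B$ be the union of the layers below $L_j$, including $L_0$, and let $U$ be the union of the layers above $L_j$. Let $s_B$, $s_L$ and $s_U$ be the total $x$-values of the arcs from $L_j$ to $B$, $L_j$ and $U$, respectively. The degree constraints give $s_B+s_L+s_U=|S\cap L_j|$.

Since $x$ is a circulation, at least $s_B$ units leave $B$, at cost $f$ each, and at least $s_U$ units leave $U$, at cost 1 each. None of these arcs has its tail in $L_j$. Thus

$$cx\ge\big(s_B+(1+f)s_L+fs_U\big)+fs_B+s_U=(1+f)|S\cap L_j|,$$

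which proves (12).

Next, call $T=\{t_1,\dots,t_m\}$ a *transversal* if $t_j\in L_j$ for each $j$. Visiting a transversal in increasing order shows that $u(T)\le1+mf$. For $i\in L_j$, let $T^i$ be the transversal obtained by replacing $t_j$ with $i$. Both $T$ and $T^i$ are contained in $T\cup L_j$. If $\xi$ is an $\alpha$-scheme, then (1) and (12) give

$$\frac{(1+f)M}{\alpha}\le\sum_{i\in T\cup L_j}\xi_i(T\cup L_j)\le\sum_{i\in T}\xi_i(T)+\sum_{i\in L_j\setminus T}\xi_i(T^i).\tag{13}$$

Finally, we average in the manner of Immorlica et al. (2008). Choose the transversal $T$ uniformly at random. If $i$ is then uniform in $L_j\setminus T$, the transversal $T^i$ is again uniform, and its member in $L_j$ is $i$. So the last sum in (13) has expectation $(M-1)\,\mathbb E[\xi_{t_j}(T)]$. Averaging over $j$ as well, we obtain

$$\frac{(1+f)M}{\alpha}\le\Big(1+\frac{M-1}{m}\Big)\,\mathbb E\Big[\sum_{i\in T}\xi_i(T)\Big]\le\frac{m+M-1}{m}\,(1+mf).\qquad□$$

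The bound (11) persists if we add players in a new top layer, because a scheme restricts to a scheme on every subgame. For any $n$, we may therefore take $f=0$ and $m=M=\lfloor\sqrt n\rfloor$. This gives

$$\alpha\ge\frac{m^2}{2m-1}>\frac m2+\frac14>\frac{\sqrt n}2-\frac14 .$$

Together with Theorem 5, this proves our main result.

**Theorem 7.** *Consider all $n$-player instances with non-negative costs obeying the triangle inequality. Let $\alpha_{\mathrm{LP}}(n)$ be the infimum of the values $\alpha$ for which every game $(N,v_{\mathrm{LP}})$ has an $\alpha$-scheme, and define $\alpha_{\mathrm{TSP}}(n)$ likewise for $(N,v)$. Then*

$$\frac{\sqrt n}2-\frac14\le\alpha_{\mathrm{LP}}(n)\le\frac{\sqrt n}2+1,\qquad\qquad\frac{\sqrt n}2-\frac14\le\alpha_{\mathrm{TSP}}(n)\le\sqrt{\frac ne}+1 .$$

The lower bound owes nothing to the integrality gap. When $f=0$, any coalition $S$ can be covered by $\max_j|S\cap L_j|$ trips of cost 1. By (12), it follows that $v(S)=v_{\mathrm{LP}}(S)=\max_j|S\cap L_j|$. Every subgame then has a core allocation, which charges 1 to each player in a largest layer. The obstruction is only that these allocations cannot be reconciled across coalitions.

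In many applications, the two directions of an arc have comparable costs. The same family of instances determines the guarantee in that setting.

**Theorem 8.** *Let $\beta\ge1$, and restrict attention to non-negative costs that obey the triangle inequality and satisfy $c_{ij}\le\beta c_{ji}$ for all arcs. Then $(N,v)$ and $(N,v_{\mathrm{LP}})$ have polynomial-time $(1+\beta)$-schemes, and for neither game does a smaller guarantee hold for all $n$. For given $n$, the best worst-case guarantee is $\Theta(\min\{\beta,\sqrt n\})$.*

*Proof.* The upper bound follows the approach of Jain and Vazirani (2001). Let $\tau(S)$ be the cost of a minimum spanning tree on $S\cup\{0\}$ with edge costs $c_{ij}+c_{ji}$. Traversing each tree edge in both directions and shortcutting gives $v(S)\le\tau(S)$.

A feasible solution for $v_{\mathrm{LP}}(S)$ dominates a convex combination of spanning arborescences directed toward the depot (Edmonds 1967). Since $c_{ij}+c_{ji}\le(1+\beta)c_{ij}$, we conclude that

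$$\frac{\tau(S)}{1+\beta}\le v_{\mathrm{LP}}(S)\le v(S)\le\tau(S).\tag{14}$$

The game $(N,\tau)$ has the following 1-scheme (Kent and Skorin-Kapov 1996). Let $C_i(S,t)$ be the component containing $i$ in the graph on $S\cup\{0\}$ formed by the edges of cost at most $t$. Charge $i$ the integral of $1/|C_i(S,t)|$ over those $t\ge0$ for which $0\notin C_i(S,t)$. By Kruskal's algorithm, these charges sum to $\tau(S)$. They satisfy (1b) because components only grow with $S$. By (14), dividing the charges by $1+\beta$ gives the required scheme.

For the lower bounds, use (10) with $f=1/\beta$. As $M\to\infty$ and then $m\to\infty$, the right-hand side of (11) tends to $(1+f)/f=1+\beta$. For given $n$, the choice $m=M=\lfloor\sqrt n\rfloor$ gives

$$\alpha\ge\frac{m\beta}{2(m+\beta)}\ge\frac{\min\{m,\beta\}}4 .$$

Theorem 5 and the $(1+\beta)$-scheme match this bound up to a constant factor. □

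## 5 Extension to Other Games

Our upper bounds use little about tours, so they apply more widely. A game is *totally balanced* if each of its subgames has a nonempty core, as is the case for linear production games.

We also consider the *strongly $k$-connected Eulerian graph games* $(N,u_k)$ of Toriello and Uhan (2013). With arc costs as before, $u_k(S)$ is the minimum cost of a directed multigraph on $S\cup\{0\}$ in which all in-degrees and out-degrees equal $k$ and there are $k$ arc-disjoint paths from each vertex to every other.

**Theorem 9.** *(a) Every monotone totally balanced game with $n$ players has a $(\sqrt n/2+1)$-scheme, and some such game has no $\alpha$-scheme with $\alpha\le\sqrt n/2-1/4$.*

*(b) Every monotone subadditive game with $n$ players has a $(\sqrt{n/e}+1)$-scheme.*

*(c) For every $k\ge1$, the best worst-case guarantee for $n$-player strongly $k$-connected Eulerian graph games, with non-negative costs obeying the triangle inequality, lies between $\sqrt n/2-1/4$ and $\sqrt{n/e}+1$.*

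*Proof.* (a) Given the game $(N,u)$, define $P$ by (6) and let $V(y)=\max_{p\in P}py$. A core allocation $\chi$ of the subgame on $S$ satisfies $\chi_i\ge u(S)-u(S\setminus\{i\})\ge0$. Extended by zeros, it belongs to $P$, since $\chi(T)\le u(T\cap S)\le u(T)$ for all $T$. Hence $V(\mathbf 1_S)=u(S)$.

Apart from the running time, the proof of Lemma 2 uses only that $V$ is a maximum of non-negative linear functions. So (3) holds for some $w$, and Lemma 4 gives the scheme. The lower bound comes from (10) with $f=0$, which defines a monotone totally balanced game.

(b) Combine Lemmas 3 and 4.

(c) We claim that $u_k(S)$ is the minimum cost of an Eulerian multigraph on $N\cup\{0\}$ that has $k$ arc-disjoint paths from each vertex of $S\cup\{0\}$ to every other. Clearly $u_k(S)$ is at least this minimum. For the reverse inequality, take such a multigraph and join each vertex of $S\cup\{0\}$ to a new twin, at distance zero, by $k$ arcs in each direction. Then split off all original vertices. What remains is a strongly $k$-connected multigraph on the twins, with all degrees equal to $k$ and no greater cost.

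The claim shows that $u_k$ is monotone. Taking the union of two solutions, which share the depot, shows that it is subadditive. The upper bound thus follows from (b). Since $v_{\mathrm{LP}}\le u_k/k\le v$, the lower bound follows from Lemma 6. □

## 6 Discussion

Toriello and Uhan (2013) observed that $v_{\mathrm{LP}}$ need not be submodular. Theorem 7 shows how far from submodular it can be. Every submodular cost game has a 1-scheme (Sprumont 1990), so in the worst case no submodular function lies between $v_{\mathrm{LP}}/\alpha$ and $v_{\mathrm{LP}}$ for $\alpha\le\sqrt n/2-1/4$.

They made this observation while discussing the separation problem

$$\min_{S\subsetneq N}\{v_{\mathrm{LP}}(S)-\chi(S)\}\tag{15}$$

for a given vector $\chi$, whose complexity they left open. Our surcharge (8) would be a problem of the same form if we restricted $y$ to be binary. The next result explains why we allowed fractional participation instead.

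**Proposition 10.** *It is NP-hard to decide whether the optimal value of (15) is negative, even for symmetric costs in $\{1,2\}$.*

*Proof.* We reduce from the Hamiltonian cycle problem in a cubic graph $H$ with $h$ vertices (Garey et al. 1976). Subdivide every edge once. Make one original vertex the depot, and make all other vertices players. An arc costs 1 if its ends are adjacent in the subdivided graph, and 2 otherwise. These costs obey the triangle inequality.

For $S\ne\emptyset$, let $\Delta(S)=v_{\mathrm{LP}}(S)-|S|-1\ge0$. The LP defining $v_{\mathrm{LP}}(S)$ has integer data, a 0-1 constraint matrix and fewer than $q=(n+1)^2$ variables. By Cramer's rule, $\Delta(S)$ is therefore either 0 or at least $\epsilon=1/q!$, a number of polynomial encoding length.

Set $\chi_i=1$ for subdividing players, and $\chi_i=1+(1+\epsilon)/(h-1)$ for the $h-1$ original players. If $S$ contains $s$ original players, then

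$$v_{\mathrm{LP}}(S)-\chi(S)=\Delta(S)+1-\frac{(1+\epsilon)s}{h-1}.$$

Since $\epsilon\le1/(h-2)$, this is negative exactly when $s=h-1$ and $\Delta(S)=0$. A Hamiltonian cycle of $H$ gives such a coalition $S$, and $S\ne N$ because the cycle omits an edge.

Conversely, suppose $s=h-1$ and $\Delta(S)=0$. Then some feasible $x$ for $v_{\mathrm{LP}}(S)$ uses only arcs of cost 1. The degree and cut constraints imply $x_{ij}+x_{ji}\le1$ for every pair $i,j$. A subdividing player in $S$ has in-degree plus out-degree 2 and only two neighbors, so equality holds on both of its edges. Hence the edges of $H$ whose subdividing players lie in $S$ form a spanning subgraph with all degrees equal to 2. By the cut constraints, this subgraph is connected, so it is a Hamiltonian cycle. □

Two questions remain. The first is the leading constant of $\alpha_{\mathrm{TSP}}(n)$. By Lemma 4, it would equal $1/2$ if the factor $4/e$ in (5) could be reduced to $1+o(1)$ for traveling salesman games. Our proof of (5) rounds whole coalitions, and so makes no use of the freedom to cut and splice tours.

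The second concerns the undirected survivable network design games of Toriello and Uhan (2013), in which players have different connectivity requirements. The $\sqrt n$ lower bound relies on asymmetric costs and does not apply to them. We do not know whether these games have $\alpha$-schemes for a constant $\alpha$ independent of the requirements, even without degree constraints.
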